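\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}_p}
\def\W{\mathcal{W}}
\def\D{\mathcal{D}}
\def\ep{\varepsilon}
\def\bPhi{\mathbf{\Phi}}
\def\bM{\mathbf{M}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{The compound capacity of three quantum measurements is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical capacity of a compound classical-quantum channel has a single-letter formula, and so does that of a single entanglement-breaking channel. We study compound channels made of finitely many finite-dimensional entanglement-breaking channels, with codewords that may be entangled across the channel uses. For two channels the single-letter formula remains valid. For three channels we prove that the capacity is uncomputable, even if all three are measurements (POVMs) with rational entries: no algorithm that takes the measurements, of arbitrary finite dimension, as its input can approximate the capacity within a fixed additive error. The main tool is a rigidity theorem for the entropic uncertainty relation on many qudits of odd prime dimension. It shows that near-optimal entropies in three mutually unbiased bases, the third one observed through a strong erasure channel, force a state to be a mixture of approximate Bell pairings once a small fraction of the qudits is measured. This reduces the undecidable subgroup tests of Bowen, Chapman, Lubotzky and Vidick to the capacity problem.
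\end{abstract}

\section{Introduction}

A compound channel models communication through a memoryless device that is only known to belong to a given family $\bPhi=(\Phi_i)_i$. Its capacity was found for classical channels in \cite{BBT}, and for classical-quantum channels in \cite{DD,BB,Hayashi}. In both cases it is
\begin{equation}\label{chi}
\chi(\bPhi):=\sup_{\mu}\min_i\chi(\Phi_i,\mu),
\end{equation}
where $\mu$ runs over input ensembles, $\chi(\Phi_i,\mu)$ is the Holevo quantity, and the minimum is an infimum for infinite families. Mosonyi \cite{Mosonyi} derived the achievability of \eqref{chi} from a single-shot bound and a subadditivity property of the sandwiched R\'enyi divergences. His proof shows that for classical inputs the compound problem is hardly more difficult than the problem for a known channel.

As noted in \cite[Section IV-C]{Mosonyi}, for channels with quantum inputs \eqref{chi} describes communication with product codewords. Entangled codewords can do better already for a known channel \cite{Hastings}, so one should ask about families of channels for which this does not happen. The basic examples are the entanglement-breaking channels, which have a single-letter capacity by Shor's theorem \cite{Shor}. Among them, the measurement channels have classical outputs, and hence decoding them involves no quantum theory. Does the compound problem remain as simple as the problem for a known channel within these classes?

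We show that the answer depends on the number of channels. Let $C(\bPhi)$ be the unassisted classical capacity with arbitrary codewords. All systems are finite-dimensional.
\begin{itemize}
\item For two entanglement-breaking channels, $C(\bPhi)=\chi(\bPhi)$ (Theorem \ref{thm:two}).
\item For three measurement channels, $C(\bPhi)$ is uncomputable (Theorem \ref{thm:main}). From a Turing machine one can compute three POVMs with rational entries and a rational number $R$, such that $C\ge R+1$ if the machine halts, and $C\le R$ otherwise. The dimension depends on the machine.
\end{itemize}
The second statement is our main result. It rules out every capacity formula that can be evaluated by an algorithm, and every computable bound on the number of channel uses over which the codewords have to be entangled. This happens although each of the three channels, and each pair of them, has a single-letter capacity.

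The closest earlier results concern uncertainty relations. Schwonnek \cite{Schwonnek} proved that optimal linear entropic uncertainty relations for two projective measurements are additive, and recorded an example of G\"uhne in which additivity fails for the three Pauli measurements; see also \cite{BW}. Our proof shows that the regularized optimal constant for three POVMs and given weights is uncomputable (Corollary \ref{cor:eur}). Uncomputability of capacities is known for channels with memory \cite{EPG}, and for classical compound channels with infinitely many members \cite{BSP}. For a single memoryless quantum channel, hardness results were given in \cite{BMZ}. Very recently, uncomputability has been reported for the quantum capacity \cite{Qcap} and for the classical capacity of general quantum channels (see the overview in \cite{Gauss}). We do not use these results, and they do not cover our setting, where there is no memory, the family is finite, and every member has a computable capacity.

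The proof of the main result has the following steps.
\begin{enumerate}
\item The first two measurements read a set of qudits in two conjugate bases. At the target rate, the codewords have to nearly saturate the Maassen--Uffink relation. Many states do so, including all CSS stabilizer states.
\item The third measurement uses a third unbiased basis, and erases most outcomes. By the first step, two disjoint sets of qudits cannot both predict the outcome on a given qudit. The stability of the Erd\H os--Ko--Rado theorem then shows that the best codewords consist essentially of Bell pairs.
\item The pairing defines a finite graph on the channel uses. The third measurement has additional weak outputs, whose entropy detects the closed walks in this graph.
\item Optimizing the frequencies of closed walks over finite graphs is undecidable, by the results of \cite{BCLV,BCV} on the Aldous--Lyons conjecture, which build on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}.
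\end{enumerate}
The main difficulty is that the second step has to hold for arbitrary entangled states, with errors that do not depend on the number of qudits. Several ingredients are borrowed. Integrating conditional entropies over an erasure parameter is the area theorem of coding theory; see \cite{Renes} for its connection to uncertainty relations. Measuring a few systems to expose the structure of the others is as in \cite{BH}. The facts about Boolean functions are due to Friedgut \cite{Friedgut} and Friedgut, Kalai and Naor \cite{FKN}. Converting output entropy into capacity by classical shift inputs follows the idea of \cite{Shor2}.

The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and states the results that we take from the literature. In Section \ref{sec:unc} we prove the rigidity theorem, which does not refer to channels and may be of use elsewhere. Section \ref{sec:coding} contains the coding theorems, for two channels in Section \ref{sec:two} and for three in Section \ref{sec:three}.

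\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, except in Section \ref{sec:unc}. We write $[N]:=\{1,\dots,N\}$, and omit the braces of singletons in set operations. A \emph{random subset of density $s$}, written $S\sim s$, contains each element independently with probability $s$. In \emph{disjoint random subsets} of given densities, each element independently joins at most one of the sets, with the given probabilities.

Let $p$ be an odd prime and $\omega:=e^{2\pi i/p}$. A \emph{qudit} has the Hilbert space $\mathbb C^p$, with standard basis $\ket z$, $z\in\F$, and Fourier basis $\ket{\hat\zeta}:=p^{-1/2}\sum_z\omega^{z\zeta}\ket z$, $\zeta\in\F$. Let $X\ket z:=\ket{z+1}$ and $Z\ket z:=\omega^z\ket z$. The operator $XZ$ has the simple eigenvalues $\omega^y$, $y\in\F$, and its eigenbasis is unbiased to both previous bases.

Every qudit is given a \emph{type} $c\in\{+1,-1\}$. Its \emph{third basis} is the eigenbasis of $XZ$ if $c=1$, and the complex conjugate basis, which diagonalizes $XZ^{-1}$, if $c=-1$. The outcomes of measuring qudit $k$ in the standard, Fourier and third basis are denoted by $x_k$, $\xi_k$ and $y_k$, respectively, and $x_S:=(x_k)_{k\in S}$, etc. Outcomes on disjoint sets of qudits have a joint distribution.

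\begin{Lemma}\label{lem:MU}
(i) Every state of a qudit satisfies $H(x)+H(\xi)\ge\log p$, with equality only for the vectors of the standard and the Fourier basis.

(ii) If a vector in $\mathbb C^p$ is orthogonal to more than $p/2$ vectors of each of these two bases, then it is zero.
\end{Lemma}

The inequality in (i) is from \cite{MU}, and its pure minimizers were found in \cite{PDO}. By concavity, every unit vector in the support of a mixed minimizer would be a minimizer, so there are no mixed ones. Part (ii) follows from Tao's theorem \cite{Tao} that the support sizes of a non-zero vector in the two bases add up to at least $p+1$.

By a \emph{Bell state} we mean a vector
\begin{equation}\label{bell}
p^{-1/2}\sum_{z\in\F}\omega^{\beta z}\ket z\otimes\ket{\alpha z+\beta'},\qquad\alpha,\beta,\beta'\in\F,\quad\alpha\ne0.
\end{equation}
The \emph{overlap} of a state $\rho$ with a unit vector $\phi$ is $\bra\phi\rho\ket\phi$.

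\begin{Lemma}\label{lem:type}
Let $p\equiv3\pmod 4$, and let qudits $k,l$ be in a Bell state. Then either $(y_k,y_l)$ is uniform on $\F^2$, or the two qudits have opposite types and $(y_k,y_l)$ is uniform on a line $y_k=\pm y_l+\mathrm{const}$.
\end{Lemma}
\begin{proof}
Let the types be $c,c'$. Up to phases, the Fourier coefficients of the distribution are the expectations of $X^uZ^{cu}\otimes X^vZ^{c'v}$. These have modulus one if $v=\alpha u$ and $cu+\alpha c'v=0$, and vanish otherwise. A non-zero solution exists only if $\alpha^2=-cc'$. As $-1$ is not a square in $\F$, this means that $c'=-c$ and $\alpha=\pm1$.
\end{proof}

Let $G$ be a real function on the subsets of a non-empty finite set, and let $S\sim s$. The products $\prod_{l\in U}(1_{l\in S}-s)/\sqrt{s(1-s)}$ form an orthonormal basis. We denote the coefficients of $G$ in this basis by $\hat G(U)$, and put
\[
m(G):=\E G(S),\qquad W(G):=\sum_{|U|\ge2}\hat G(U)^2,\qquad\partial_lG:=\E\,[G(S\cup l)-G(S\setminus l)].
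\]
Since $\partial_lG=\hat G(l)/\sqrt{s(1-s)}$, we have
\begin{equation}\label{bessel}
\sum_l(\partial_lG)^2\le\frac{\E G(S)^2}{s(1-s)}.
\end{equation}
The next lemma is a version of the results of \cite{Friedgut,FKN}. We prove it in order to make the dependence of the constants clear.

\begin{Lemma}\label{lem:bool}
Let $t\in(0,1/4]$ be rational, let $G$ be $\{0,1\}$-valued, and write $m=m(G)$ and $W=W(G)$.

(i) If $S,S'$ are disjoint random subsets, both of density $s\in(0,t]$, then $m(m-s)+\frac s2W\le\E G(S)G(S')$.

(ii) There is a rational $\eta_0>0$, computable from $t$ alone, with the following property. If $s\in[t/2,t]$ and $(m-s)^2+W\le\eta_0$, then $\E G(S\cup l)\ge1-t$ for some $l$.
\end{Lemma}
\begin{proof}
Let $\tau:=s/(1-s)\le1/3$ and $W_1:=\sum_l\hat G(l)^2=m-m^2-W$. Then
\[
\E G(S)G(S')=\sum_U(-\tau)^{|U|}\hat G(U)^2\ge m^2-\tau W_1-\tau^3W=\frac{m(m-s)+s(1-\tau^2)W}{1-s},
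\]
which gives (i).

For (ii), let $G_1$ be the part of $G$ of degree at most one, and let $Q:=G_1^2-G_1$. From $G^2=G$ we get $Q=(G-G_1)^2+(1-2G)(G-G_1)$, so $\norm Q_1\le2\sqrt W$. Since $Q$ has degree at most two, hypercontractivity \cite[Theorem 10.21]{ODonnell} gives $\norm Q_4\le3s^{-1/2}\norm Q_2$. By H\"older's inequality, $\norm Q_2\le(9/s)\norm Q_1$. The coefficients of $Q$ of degree two are $2\hat G(l)\hat G(l')$, and therefore
\[
2W_1\Big(W_1-\max_l\hat G(l)^2\Big)\le\norm Q_2^2\le324\,W/s^2.
\]
Thus, as $\eta_0\to0$, both $W_1$ and $\max_l\hat G(l)^2$ approach $s(1-s)$, at an explicit rate depending only on $t$. For the maximizing $l$, the number $\E G(S\cup l)=m+\hat G(l)\sqrt{(1-s)/s}$ is then close to $s\pm(1-s)$. It is non-negative, so the sign is $+$.
\end{proof}

Our source of undecidability is the following. An action of the free group with generators $a_1,\dots,a_r$ on $[n]$ is an arbitrary choice of permutations $\pi_{a_1},\dots,\pi_{a_r}$, and it assigns a permutation $\pi_w$ to every word $w$.

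\begin{Lemma}[\cite{BCLV,BCV}]\label{lem:AL}
There is an algorithm that maps a Turing machine to an integer $r\ge1$, a finite non-empty set $\W$ of non-trivial reduced words in $a_1^{\pm1},\dots,a_r^{\pm1}$, a non-empty family $\D$ of subsets of $\W$, and a rational $\lambda\in(0,1)$, with the following property. Say that a point $v$ is \emph{accepted} in an action if $\{w\in\W:\pi_wv=v\}\in\D$.

(i) If the machine halts, then there is an action on some $[n]$ in which all points are accepted.

(ii) If it does not halt, then for every $n$ and every action on $[n]$, at least $\lambda n$ points are not accepted.
\end{Lemma}

This is the combination of \cite[Theorem 1.1]{BCV} with the reduction from tailored games to subgroup tests in \cite[Theorem 7.3]{BCLV}. A subgroup test consists of finitely many conditions of the above form. We have merged them into one by accepting a point when it satisfies all of them. The trivial cases of empty $\W$ or $\D$ can be replaced by fixed instances.

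We will use compactness twice, in an effective form. Let $f\ge0$ and $f'$ be computable continuous functions on a finite-dimensional state space, such that $f'=0$ wherever $f=0$. For rational $\ep>0$, the minimum of $\max\{f,\ep-f'\}$ is a positive computable number, so one can find a positive rational $\ep'$ below it. Then $f<\ep'$ implies $f'<\ep$.

\section{Uncertainty relations for many qudits}\label{sec:unc}

In this section logarithms and entropies are taken to base $p$. Let $\rho$ be any state of $N\ge2$ qudits of arbitrary types, let $\psi$ be a purification of it, and let $\langle O\rangle:=\bra\psi O\ket\psi$. For a rational $t\in(0,1/4]$, define
\begin{equation}\label{defs}
\sigma:=\frac{H(x)+H(\xi)}N-1,\qquad\delta_t:=\frac1N\,\E_{S\sim t}\big[|S|-H(y_S)\big].
\end{equation}
A product of states $p^{-1/2}\sum_z\ket z\ket z$ on pairs of opposite types has $\sigma=0$ and $\delta_t=t^2/2$. Our goal is a converse to this observation.

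We write $o(1)$ for a quantity that tends to zero as $\sigma\to0$, for fixed $p$ and $t$, \emph{uniformly in $N$, $\rho$ and the types}. The convergence is always effective: given $p$, $t$ and $\ep>0$, one can compute a threshold for $\sigma$ below which the quantity is at most $\ep$ in absolute value. We write $o(N)$ for $N\cdot o(1)$. The constants in $O(t)$ are absolute; in particular, they do not depend on $p$. By Markov's inequality, a non-negative random variable with mean $o(1)$ is $o(1)$ with probability $1-o(1)$. We use this without further comment.

\subsection{Local structure}

For a qudit $k$ and a partition of the other qudits into sets $S$ and $T$, let
\[
\sigma_{k,S}:=H(x_k|x_S)+H(\xi_k|\xi_T)-1.
\]
Let $\rho'$ be the state of qudit $k$ conditioned on $(x_S,\xi_T)$. Then
\begin{equation}\label{three terms}
\sigma_{k,S}=\E\big[H(x_k)_{\rho'}+H(\xi_k)_{\rho'}-1\big]+I(x_k;\xi_T|x_S)+I(\xi_k;x_S|\xi_T),
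\end{equation}
and all three terms are non-negative. Let $\sigma(s)$ be the mean of $\sigma_{k,S}$ over uniform $k$ and $S\sim s$. Order the qudits by independent uniform labels in $[0,1]$, and apply the chain rule to $H(x)$ in increasing order and to $H(\xi)$ in decreasing order. This gives
\begin{equation}\label{area}
\sigma=\int_0^1\sigma(s)\,ds,\qquad\text{and similarly}\qquad\delta_t=\int_0^t\E_k\E_{S\sim s}\big[1-H(y_k|y_S)\big]\,ds,
\end{equation}
where $S\subseteq[N]\setminus k$. In particular, $\sigma\ge0$.

We need two functions of the outcome string $x$. Let $e_k(S)$ be $1$ if some value of $x_k$ has probability greater than $1/2$ given $x_S$, and $0$ otherwise. In the first case we call this value the \emph{guess} of $S$. Let
\[
\iota_k(S):=1+\log\Pr(x_k|x_S).
\]
If $k\in S$, both functions are evaluated at $S\setminus k$.

\begin{Lemma}\label{lem:local}
The following hold, with $o(1)$ referring here to the limit $\sigma_{k,S}\to0$ in (i) and (ii), and to the limit $\sigma_{k,S}+\sigma_{k,T}\to0$ in (iii).

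(i) $\E\,(\iota_k(S)-e_k(S))^2=o(1)$.

(ii) If $S\subseteq S'\subseteq[N]\setminus k$, then $\Pr[e_k(S)=1,\ e_k(S')=0]=o(1)$.

(iii) $1-H(y_k|y_S)\le\Pr[e_k(S)=1,\ e_k(T)=0]+o(1)$.
\end{Lemma}
\begin{proof}
By \eqref{three terms}, Lemma \ref{lem:MU}(i) and compactness, with probability $1-o(1)$ the state $\rho'$ is $o(1)$-close to a standard or a Fourier basis state. By \eqref{three terms} and Pinsker's inequality, the distributions of $x_k$ given $x_S$ and of $\xi_k$ given $\xi_T$ are, on average, $o(1)$-close to their distributions in $\rho'$. Hence, with probability $1-o(1)$, one of these two conditional distributions is almost a point mass, and the other is almost uniform.

The conditional mean of $(\iota_k(S)-e_k(S))^2$ given $x_S$ is bounded, and it tends to zero near the point masses and near the uniform distribution. This proves (i). Also, the probability that $S$ makes a wrong guess is $o(1)$. When $e_k(S')=0$, any function of $x_{S'}$ differs from $x_k$ with conditional probability at least $1/2$. So the probability in (ii) is at most twice the probability of a wrong guess.

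For (iii), let $E_S$ be the projection on the qudits in $S$ that corresponds to the event $e_k(S)=1$. Define $E_T$ in the same way, and $F_S,F_T$ using the Fourier basis instead. The first paragraph gives
\begin{equation}\label{complement}
\norm{(I-F_T)\psi-E_S\psi}=o(1).
\end{equation}
Let $O$ be a self-adjoint contraction on the qudits in $S\cup k$, such that $\bra zO\ket z=0$ for all standard basis vectors $\ket z$ of qudit $k$. The vector $E_T\psi$ is $o(1)$-close to $\Pi\psi$, where $\Pi$ is the projection corresponding to the event that $T$ makes a correct guess. Since $\Pi O\Pi=0$, and $E_T$ commutes with $O$, we get
\begin{equation}\label{offdiag}
\langle O\rangle=\langle(I-E_T)O(I-E_T)\rangle+o(1).
\end{equation}
If $\bra{\hat\zeta}O\ket{\hat\zeta}=0$ for all $\zeta$, then the same holds with $F_T$ in place of $E_T$.

Now let $\nu$ be the distribution of $y_k$ given $y_S$, and let $V:=\{z:\nu(z)>1/p\}$. Take for $O$ the observable $1_V(y_k)-|V|/p$, where $V$ depends on $y_S$. Its diagonals in the standard and the Fourier basis of qudit $k$ vanish, by unbiasedness, and $O\le(1-1/p)I$. Apply the Fourier version of \eqref{offdiag} and \eqref{complement} to $O$, and then \eqref{offdiag} to $E_SOE_S$. We obtain
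\[
\langle O\rangle=\langle E_SOE_S\rangle+o(1)\le(1-1/p)\,\langle E_S(I-E_T)\rangle+o(1).
\]
On the other hand, $u\log(pu)\le(u-1/p)/(1-1/p)$ for $u\in[1/p,1]$ by convexity, and $u\log(pu)\le0$ for $u\le1/p$. Hence
\[
1-H(y_k|y_S)=\E\sum_z\nu(z)\log(p\nu(z))\le\frac{\E\sum_{z\in V}(\nu(z)-1/p)}{1-1/p}=\frac{\langle O\rangle}{1-1/p},
\]
and (iii) follows.
\end{proof}

\subsection{Recognizing Bell pairs}

In a given state, we say that a value $z$ of $x_k$ is \emph{$\ep$-witnessed} by a qudit $l\ne k$ if $|\Pr[x_k=z]-1/p|\le\ep$, and for some $z'$ the symmetric difference of the events $\{x_k=z\}$ and $\{x_l=z'\}$ has probability at most $\ep$. We use the same terminology for the values of $\xi_k$.

\begin{Lemma}\label{lem:witness}
Assume that more than $p/2$ values of $x_k$ and more than $p/2$ values of $\xi_k$ are $\ep$-witnessed, by possibly different qudits. Then for some $l$ the state of $(k,l)$ has overlap $1-o(1)$ with a Bell state, where $o(1)$ refers to the limit $\ep\to0$.
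\end{Lemma}
\begin{proof}
At most $2p+1$ qudits are involved, and there are finitely many choices of the values and their witnesses. By compactness we may therefore assume that $\ep=0$. Let $\Pi_z$ and $\hat\Pi_\zeta$ be the projections onto $\ket z$ and $\ket{\hat\zeta}$.

Assume that $z$ and $\zeta$ are witnessed by different qudits. On a purification $\psi$, the projections $\Pi_z$ and $\hat\Pi_\zeta$ of qudit $k$ can then be replaced by commuting projections on other qudits. Hence $\Pi_z\hat\Pi_\zeta\psi=\hat\Pi_\zeta\Pi_z\psi$. This vector lies in the ranges of both projections, so it is zero. But its squared norm is $\norm{\Pi_z\psi}^2/p=1/p^2$. Thus all witnesses are the same qudit $l$.

Let $V$ and $V'$ be the two sets of witnessed values. Write a vector in the support of the state of $(k,l)$ as a $p\times p$ matrix $\Psi$. Since $\hat\Pi_\zeta^{\mathsf T}=\hat\Pi_{-\zeta}$, there are functions $f,g$, independent of $\Psi$, such that
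\begin{equation}\label{intertwine}
\Pi_z\Psi=\Psi\Pi_{f(z)}\quad(z\in V),\qquad\hat\Pi_\zeta\Psi=\Psi\hat\Pi_{g(\zeta)}\quad(\zeta\in V').
\end{equation}
For any solution of \eqref{intertwine}, the two sides of the equations are $a_z\ket z\bra{f(z)}$ and $b_\zeta\ket{\hat\zeta}\bra{\widehat{g(\zeta)}}$, with some scalars $a_z,b_\zeta$. Evaluating $\bra z\Psi\ket{\widehat{g(\zeta)}}$ in two ways gives
\[
a_z\,\omega^{f(z)g(\zeta)}=b_\zeta\,\omega^{z\zeta},\qquad z\in V,\ \zeta\in V'.
\]
If one $a_z$ is zero, then all $a_z$ and $b_\zeta$ are zero, and $\Psi=0$ by Lemma \ref{lem:MU}(ii). So the solution space has dimension one. For a non-zero solution, taking cross ratios yields
\[
(f(z)-f(z'))(g(\zeta)-g(\zeta'))=(z-z')(\zeta-\zeta'),\qquad z,z'\in V,\quad\zeta,\zeta'\in V'.
\]
As $|V|,|V'|\ge2$, this means that $f(z)=\alpha z+\beta'$ and $g(\zeta)=(\zeta-\beta)/\alpha$ for some $\alpha\ne0$, $\beta$ and $\beta'$. The Bell state \eqref{bell} with these parameters solves \eqref{intertwine}, and hence it spans the support.
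\end{proof}

\subsection{Rigidity}

\begin{thm}\label{thm:rigidity}
There is an absolute constant $c_0$, and for every rational $t\in(0,1/4]$ a rational $\eta(t)>0$ computable from $t$, such that the following hold for every odd prime $p$, every $N\ge2$, and every state of $N$ qudits.

(i) $\delta_t\le t^2/2+o(1)$.

(ii) Assume that $\delta_t\ge t^2/2-\eta(t)$. Then there are $s_1,s_2\in(0,t]$ with the following property. Take disjoint random subsets $S,P_1,P_2$ of densities $t,s_1,s_2$, and measure $y_S$, $x_{P_1}$ and $\xi_{P_2}$. Depending on the sets and the outcomes, one can choose disjoint pairs of unmeasured qudits, such that the conditional state of each pair has overlap $1-o(1)$ with a Bell state, and the expected number of qudits outside these pairs is at most $(c_0t+o(1))N$.
\end{thm}

\begin{proof}
\emph{Step 1: the upper bound.} For a qudit $k$ and an outcome string $x$, define a Boolean function on the subsets of $[N]\setminus k$ by
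\[
G_{k,x}(S):=e_k(S)\big(1-e_k(T)\big),\qquad T:=[N]\setminus(S\cup k).
\]
In what follows, $k$ is uniform, $x$ is distributed as in the standard basis measurement, and $k$, $x$ and the random sets are independent. At density $s$, write $m=m(G_{k,x})$ and $W=W(G_{k,x})$, and put
\[
\bar m(s):=\E m,\qquad d(s):=\E\Big[(m-s)^2+\frac s2W\Big],\qquad b(s):=\E\,G_{k,x}(S)G_{k,x}(S'),
\]
where $S,S'$ are disjoint, both of density $s$. If $G_{k,x}(S)G_{k,x}(S')=1$, then $e_k(S')=1$ and $e_k(T)=0$, although $S'\subseteq T$. Thus \eqref{area} and Lemma \ref{lem:local}(ii),(iii) give
\[
\int_0^tb(s)\,ds=o(1),\qquad\delta_t\le\int_0^t\bar m(s)\,ds+o(1).
\]
By Lemma \ref{lem:bool}(i), we have $(\bar m(s)-s)^2\le d(s)\le s(s-\bar m(s))+b(s)$. It follows first that $s-\bar m(s)+\sqrt{b(s)}\ge0$, and then that $d(s)\le s-\bar m(s)+\sqrt{b(s)}+b(s)$. Integrating, we get
\begin{equation}\label{stability}
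0\le\int_0^td(s)\,ds\le t^2/2-\delta_t+o(1),
\end{equation}
which proves (i).

\emph{Step 2: every qudit has a partner.} Put $\eta(t):=t^3\eta_0/32$, with $\eta_0$ from Lemma \ref{lem:bool}, and assume the hypothesis of (ii). By \eqref{area} and \eqref{stability}, we can fix an $s\in[t/2,t]$ such that
\[
d(s)\le8\eta(t)/t+o(1),\qquad\sigma(s)+\sigma(1-s)\le8\sigma/t.
\]
Since $d(s)\ge\frac t4\E[(m-s)^2+W]$, Lemma \ref{lem:bool}(ii) applies to $G_{k,x}$ with probability at least $1-t-o(1)$. Let $l=l(k,x)\ne k$ be the qudit that it provides, chosen arbitrarily when the lemma does not apply. Let $P\sim s$ be a random subset of $[N]$. We claim that
\begin{equation}\label{partner}
\Pr[e_k(P\cup l)=0]\le2t+o(1),\qquad\Pr[e_k(P\setminus l)=1]\le2t+o(1).
\end{equation}
To see this, take $S,S'$ as in Step 1, and condition on $l\in S$. For every $(k,x)$ this event has probability $s$, so the conditioning increases probabilities by a factor of at most $1/s$. The conditional distributions of $S$ and $S'$ are those of $P\cup l$ and $P\setminus l$, with $k$ removed. With conditional probability at least $1-2t-o(1)$ we have $G_{k,x}(S)=1$, that is, $e_k(S)=1$ and $e_k(T)=0$. By Lemma \ref{lem:local}(ii), the latter implies $e_k(S')=0$ up to probability $o(1)$. This proves \eqref{partner}.

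Lemma \ref{lem:local}(i) holds on average for $P$, and by the same conditioning argument also for $P\cup l$. Hence, with probability at least $1-O(t)-o(1)$,
\begin{equation}\label{jump}
k,l\notin P,\qquad\iota_k(P)=o(1),\qquad\iota_k(P\cup l)=1-o(1).
\end{equation}

\emph{Step 3: the partners are typical.} We also need to know that the observed value of $x_l$ is not a rare one. This is not automatic, because $l$ depends on $x$. For fixed $x$, define $N\times N$ matrices with zero diagonals by $A_{ij}:=\partial_j\iota_i$ and $A'_{ij}:=\partial_je_i$. The matrix $A$ is symmetric, since
\[
A_{ij}=\E_P\log\frac{\Pr(x_i,x_j|x_{P'})}{\Pr(x_i|x_{P'})\Pr(x_j|x_{P'})},\qquad P':=P\setminus\{i,j\}.
\]
By \eqref{bessel} and Lemma \ref{lem:local}(i), $\E\norm{A-A'}_2^2=o(N)$ in the Hilbert--Schmidt norm. Hence $\E\|A'-A'^{\mathsf T}\|_2^2=o(N)$. Moreover, \eqref{bessel} shows that every row of $A'$ has squared norm at most $4/t$. Therefore, for any set $\mathcal B$ of qudits,
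\begin{equation}\label{indegree}
\#\{k:\ l(k,x)\in\mathcal B,\ A'_{k,l(k,x)}\ge1/2\}\le4\sum_{j\in\mathcal B}\sum_i(A'_{ij})^2\le8\|A'-A'^{\mathsf T}\|_2^2+32|\mathcal B|/t.
\end{equation}
By Lemma \ref{lem:local}(i), there is an $\ep=o(1)$ such that the set $\mathcal B:=\{j:\iota_j(P)<-\ep\}$ has expected size $o(N)$. By \eqref{partner}, $\E A'_{k,l}\ge1-4t-o(1)$, and since $A'_{k,l}\le1$, we have $A'_{k,l}\ge1/2$ with probability at least $1-8t-o(1)$. Now \eqref{indegree} shows that, with probability at least $1-O(t)-o(1)$,
\begin{equation}\label{typical}
\iota_l(P)\ge-o(1).
\end{equation}

\emph{Step 4: witnesses.} Assume that \eqref{jump} and \eqref{typical} hold, and let $z,z'$ be the observed values of $x_k,x_l$. In the state conditioned on $x_P$ we then have
\[
\Pr[x_k=z]=1/p+o(1),\qquad\Pr[x_k=z\,|\,x_l=z']=1-o(1),\qquad\Pr[x_l=z']\ge1/p-o(1).
\]
So $z$ is $o(1)$-witnessed by $l$ in this state. Every witnessed value has conditional probability $1/p+o(1)$. Consequently, among all pairs $(k,z)\in[N]\times\F$, the expected fraction for which $z$ is an $o(1)$-witnessed value of $x_k$ in the conditional state is at least $1-O(t)-o(1)$.

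\emph{Step 5: both bases.} Let $s_1:=s$. The hypotheses are symmetric in $x$ and $\xi$, so the conclusion of Step 4 also holds for $\xi$, at some density $s_2\in[t/2,t]$. Take $S,P_1,P_2$ as in the statement.

For every pair $(k,z)$ that is witnessed given $x_{P_1}$, fix a witness as a function of $(P_1,x_{P_1})$. Given these data, the probability that $k$ or its witness is in $P_2$ is $O(t)$. If neither is, then further conditioning on $\xi_{P_2}$ does not change the mean probability of the symmetric difference. It changes the distribution of $x_k$ by $o(1)$ on average, since $I(x_k;\xi_{P_2}|x_{P_1})\le\sigma_{k,P_1}$ by \eqref{three terms}. So the conclusion of Step 4 remains valid in the state conditioned on $(x_{P_1},\xi_{P_2})$, and by symmetry this is also true for $\xi$.

By Markov's inequality, in this state all but an expected fraction $O(t)+o(1)$ of the qudits satisfy the hypothesis of Lemma \ref{lem:witness} with $\ep=o(1)$. The lemma gives pairs with overlap $1-o(1)$ with Bell states. Different pairs are disjoint, as a qudit cannot be almost maximally entangled with two others. Finally, given $P_1$, $P_2$ and the outcomes on them, each pair meets $S$ with probability $O(t)$. For the other pairs, measuring $y_S$ does not change the expected overlap. Discarding those pairs whose overlap is no longer $1-o(1)$ completes the proof.
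\end{proof}

\section{Coding theorems}\label{sec:coding}

\subsection{Compound channels with entangled codewords}

Let $\bPhi=(\Phi_i)_i$ be a finite family of quantum channels with common input and output spaces, and let $\bPhi^{\otimes n}:=(\Phi_i^{\otimes n})_i$. A code of length $n$ consists of arbitrary states of the $n$ inputs, one for each message, and a POVM on the $n$ outputs. Its error is the average error probability over the messages, maximized over $i$. The capacity $C(\bPhi)$ is the supremum of the rates achievable with vanishing error.

The achievability of \eqref{chi} for classical-quantum channels \cite{BB,Mosonyi} can be applied to $\bPhi^{\otimes n}$, with the set of input states as the alphabet. Fano's inequality and the Holevo bound give the converse. Since $n\mapsto\chi(\bPhi^{\otimes n})$ is superadditive, we obtain the well-known formula
\begin{equation}\label{regularized}
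C(\bPhi)=\lim_{n\to\infty}\frac1n\chi(\bPhi^{\otimes n})=\sup_n\frac1n\chi(\bPhi^{\otimes n}),\qquad\text{and hence}\qquad C(\bPhi^{\otimes j})=jC(\bPhi).
\end{equation}
By Carath\'eodory's theorem, ensembles of bounded size suffice in \eqref{chi}. Thus $\chi(\bPhi)$ is the maximum of an explicit continuous function over an explicit compact set, and it is computable.

We identify a POVM with the channel that outputs its outcome, and call it \emph{rational} if its matrix entries are in $\mathbb Q+i\mathbb Q$. We will need the continuity argument of \cite{LS}. Let $\bM,\bM'$ be families of POVMs with outcome set $\mathcal Y$, such that $\frac12\sum_y\norm{M_i(y)-M_i'(y)}\le\ep\le1/2$ for all $i$. Replacing $M_i$ by $M_i'$ in one of $n$ uses does not change the distribution of the other outputs. By coupling and Fano's inequality, it changes the output entropy by at most $\ep\log|\mathcal Y|+h_2(\ep)$, where $h_2$ is the binary entropy. So \eqref{regularized} gives
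\begin{equation}\label{continuity}
|C(\bM)-C(\bM')|\le2\ep\log|\mathcal Y|+2h_2(\ep).
\end{equation}

\subsection{Two entanglement-breaking channels}\label{sec:two}

An entanglement-breaking channel is a measurement followed by the preparation of a state that depends on the outcome. The following proof runs the argument of \cite{Shor} in two opposite orders.

\begin{thm}\label{thm:two}
If $\bPhi$ consists of two entanglement-breaking channels, then $C(\bPhi)=\chi(\bPhi)$. If it consists of $m\ge2$ such channels, then $\chi(\bPhi)\le C(\bPhi)\le\frac m2\chi(\bPhi)$.
\end{thm}
\begin{proof}
Consider an ensemble of states of $n$ inputs, with label $J$. Let $U_k$ and $V_k$ be the outcomes of applying the measurements of $\Phi_1$ and $\Phi_2$, respectively, to the $k$-th input. Let $\mu_k$ be the ensemble of states of the $k$-th input conditioned on
\[
J_k:=(J,U_1,\dots,U_{k-1},V_{k+1},\dots,V_n).
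\]
For the outputs $B_1,\dots,B_n$ of $\Phi_1^{\otimes n}$, the chain rule and data processing give
\[
I(J;B_1\dots B_n)\le\sum_kI(JB_1\dots B_{k-1};B_k)\le\sum_kI(J_k;B_k)=\sum_k\chi(\Phi_1,\mu_k)\le n\chi(\Phi_1,\bar\mu),
\]
where $\bar\mu:=\frac1n\sum_k\mu_k$, and the last step uses concavity. The chain rule in the reverse order gives the same bound for $\Phi_2$, with the same ensemble $\bar\mu$. The first claim follows from \eqref{regularized}.

For $m$ channels, every pair thus has an ensemble for which both Holevo quantities are at least $C(\bPhi)$. Take the uniform mixture of these ensembles. Each channel belongs to a fraction $2/m$ of the pairs, so concavity yields $\chi(\bPhi)\ge\frac2mC(\bPhi)$.
\end{proof}

\begin{rem}
The factor $3/2$ for three channels is attained by G\"uhne's example \cite[Remark 4]{Schwonnek}. For the three Pauli measurements of a qubit, the sum of the three entropies is at least $2\log2$, and hence $\chi\le\frac13\log2$. The uniform ensemble of the four two-qubit Bell states shows that $C\ge\frac12\log2$.
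\end{rem}

\subsection{Three measurements}\label{sec:three}

\begin{thm}\label{thm:main}
There is an algorithm that maps a Turing machine to a triple $\bM=(M_1,M_2,M_3)$ of rational POVMs, with a common finite-dimensional input space and a common finite outcome set, and to a rational number $R$, such that
\[
C(\bM)\ge R+1\ \text{ if the machine halts},\qquad C(\bM)\le R\ \text{ otherwise}.
\]
\end{thm}

We first describe the measurements. Let $r,\W,\D,\lambda$ be as in Lemma \ref{lem:AL}, and write each $w\in\W$ as $w=w_{|w|}\cdots w_1$, with letters $w_j\in\{a_1^{\pm1},\dots,a_r^{\pm1}\}$. Put
\[
K:=\sum_{w\in\W}(|w|+1),\qquad L:=4\sum_{w\in\W}|w|,\qquad\kappa_0:=2^{-2K-1}.
\]
Choose first a rational $t\in(0,1/4]$, and then a prime $p\equiv3\pmod4$, such that
\begin{equation}\label{parameters}
2rKc_0t\le\lambda\kappa_0/4,\qquad p>3^L,\qquad2r\eta(t)\log p\ge K\log2+1.
\end{equation}
This order is possible because $c_0$ and $\eta(t)$ do not depend on $p$.

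A \emph{tile} is an array $\theta=(\theta_{w,j})$, $w\in\W$, $0\le j\le|w|$, with entries in $\{0,1,2,3\}$, that satisfies two rules:
\begin{enumerate}
\item $\{w:\theta_{w,0}=0\}\in\D$.
\item For each $w$, the entries $\theta_{w,0}$ and $\theta_{w,|w|}$ are either both zero, or both non-zero and different.
\end{enumerate}
The entry $\theta_{w,0}=0$ will be a claim that $w$ fixes a point, and the other three values will colour the points that are moved. To the $L$ \emph{labels} $(w,j,c)$, where $1\le j\le|w|$ and $c\in\{0,1,2,3\}$, assign distinct numbers $f(w,j,c)\in\{3^0,\dots,3^{L-1}\}$.

The input of one channel use contains a register for a tile, and $2r$ qudits indexed by the letters. Qudit $a_i$ has type $+1$, and qudit $a_i^{-1}$ has type $-1$. Given a tile $\theta$ and third-basis outcomes $(y_a)_a$, we define $K$ random variables in $\F$, called \emph{wires}. For $w\in\W$ and $0\le j\le|w|$, let
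\begin{equation}\label{wire}
g_{w,j}:=\mathrm{out}_{w,j}-\mathrm{in}_{w,j}+\mathrm{noise}_{w,j},
\end{equation}
where the two \emph{terms} are
\[
\mathrm{out}_{w,j}:=\begin{cases}f(w,j+1,\theta_{w,j})\,y_{w_{j+1}},&j<|w|,\\u_w,&j=|w|,\end{cases}
\qquad
\mathrm{in}_{w,j}:=\begin{cases}f(w,j,\theta_{w,j})\,y_{w_j^{-1}},&j>0,\\u_w,&j=0.\end{cases}
\]
Here $u_w$ is uniform on $\F$ if $\theta_{w,0}=0$; otherwise the terms $u_w$ are omitted. The noise takes the value $z$ with probability $(1+\cos(2\pi z/p))/p$. All the $u_w$ and all noises are generated independently. As the noise probabilities are at most $2/p$,
\begin{equation}\label{weak}
\text{every wire has entropy at least }\log p-\log2\text{, given the other wires and the measurement outcomes.}
\end{equation}

Let $\kappa(h)$ be the relative entropy of the distribution $(1+2^{1-h}\cos(2\pi z/p))/p$ with respect to the uniform distribution on $\F$. By convexity it is non-increasing in $h$. By Pinsker's inequality, $\kappa(h)\ge2^{-2h-1}\ge\kappa_0$ for $1\le h\le K$. Put
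\[
\Gamma:=\sum_{w\in\W}\kappa(|w|+1),\qquad R_0:=r\log p,\qquad q:=1-t^2-\Gamma/R_0.
\]
Since $\Gamma\le K\log2\le R_0/2$, we have $q\in(0,1)$.

The input also contains $3r+K$ registers with values in $\F$, called \emph{pads}. All three measurements start by reading the tile and the pads in the standard basis. They proceed as follows, adding a separate pad to each symbol before it is output.
\begin{itemize}
\item $M_1$ outputs the $2r$ symbols $x_a$.
\item $M_2$ outputs the $2r$ symbols $\xi_a$.
\item $M_3$ measures all the $y_a$. It outputs each $y_a$ independently with probability $t$, and an erasure otherwise. It outputs the $K$ wires. Finally, with probability $q$ it outputs the contents of the remaining $r$ pads, and otherwise an erasure.
\end{itemize}
These are POVMs with computable entries, and we embed their outcomes into a common set.

For $n$ uses there are $N=2rn$ qudits $(v,a)$ and $nK$ wires $(v,w,j)$, where $v\in[n]$. Given tiles $\theta(1),\dots,\theta(n)$ and a state of the qudits, define
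\begin{align*}
\Delta_1&:=N\log p-H(x),\qquad\Delta_2:=N\log p-H(\xi),\\
\Delta_3&:=\E_{S\sim t}\big[(|S|+nK)\log p-H(y_S,g)\big]+nqR_0.
\end{align*}
For any fixed pads, $\Delta_i$ is the relative entropy of the output of $M_i^{\otimes n}$ with respect to the distribution that has the same erasure probabilities and uniform unerased symbols. Uniformly random pads therefore give an ensemble with Holevo quantities $\Delta_1,\Delta_2,\Delta_3$. Conversely, the Holevo quantity of any ensemble is at most the mean relative entropy to this reference distribution. By convexity, it is at most an average of $\Delta_i$ over tiles and states. The average is the same for all $i$, because the three measurements read the tiles and the pads in the same way. Thus
\begin{equation}\label{sandwich}
\sup\frac{\min_i\Delta_i}n\le C(\bM)\le\sup\frac{\Lambda\Delta_1+\Lambda\Delta_2+\Delta_3}{(2\Lambda+1)n},\qquad\Lambda>0,
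\end{equation}
where the suprema are over $n$, the tiles and the states. With the notation \eqref{defs},
\begin{equation}\label{split}
\Delta_1+\Delta_2=2nR_0(1-\sigma),\qquad\Delta_3/n-R_0=2R_0(\delta_t-t^2/2)+\Xi/n-\Gamma,
\end{equation}
where $\Xi:=nK\log p-\E_SH(g|y_S)$. By \eqref{weak}, $\Xi\le nK\log2$.

Next we compute the entropy of the wires in an ideal situation. A \emph{linking} is a set of disjoint pairs of qudits of opposite types, each pair $(k,l)$ carrying an equation $y_k=\pm y_l+\mathrm{const}$. Its \emph{ideal distribution} is the uniform distribution on the solutions $y\in\F^N$.

\begin{Lemma}\label{lem:wires}
Let $g$ be generated from the ideal distribution of a linking.

(i) If the machine halts, then there are $n$ and tiles, and a linking that covers all qudits with equations $y_k=y_l$, such that $nK\log p-H(g)=n\Gamma$.

(ii) If the machine does not halt, then $nK\log p-H(g)\le n(\Gamma-\lambda\kappa_0/2)$ for all $n$, tiles and linkings.
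\end{Lemma}
\begin{proof}
Call two terms \emph{coupled} if they are the two occurrences of the same variable $u_w$ in a channel use, or if they have the same label and their qudits are linked. A label occurs at most once on each qudit, so a term is coupled to at most one other. The label $(w,j,c)$ occurs only in out-terms on qudits $(v,w_j)$ and in in-terms on qudits $(v',w_j^{-1})$. Linked qudits have opposite types. Hence a coupling of the second kind joins the out-term of a wire $(v,w,j-1)$ to the in-term of a wire $(v',w,j)$, where
\begin{equation}\label{step}
(v,w_j)\text{ is linked to }(v',w_j^{-1}),\qquad\theta_{w,j-1}(v)=\theta_{w,j}(v').
\end{equation}
The couplings make the set of wires into a graph whose components are paths and cycles.

Consider the characteristic function $\E\,\omega^{e\cdot g}$, $e\in\F^{nK}$. The noise of a wire contributes a factor $1$ if its entry in $e$ is $0$, a factor $1/2$ if it is $\pm1$, and $0$ otherwise. So let all entries be in $\{0,\pm1\}$. The terms are affine functions of independent uniform variables: the $u_w$, one variable for each link, and one for each unlinked qudit. The expectation vanishes unless the coefficient of each of these variables is zero. For a variable of the last two kinds, the coefficient is $\sum_{i<L}d_i3^i$, where $d_i\in\{0,\pm1,\pm2\}$ collects the terms whose label has the number $3^i$. This sum has absolute value less than $p$, and its lowest non-zero digit is not divisible by $3$. So it vanishes in $\F$ only if all $d_i$ do.

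The conditions on $e$ are therefore the following: it vanishes on every wire with an uncoupled term, and its entries on two coupled wires agree up to a prescribed sign. On each component, the solutions are either $0$ alone, or $0$ and $\pm e^*$, where all entries of $e^*$ are $\pm1$. In the second case we call the component \emph{closed}. The characteristic function factorizes over the components, so they are independent. A component that is not closed is uniformly distributed. A closed component with $h$ wires has the density
\[
1+2^{1-h}\cos\big(2\pi(e^*\cdot g+\mathrm{const})/p\big)
\]
with respect to the uniform distribution. Consequently,
\begin{equation}\label{closed}
nK\log p-H(g)=\sum_{\text{closed components}}\kappa(\text{number of wires in the component}).
\end{equation}

(i) Take an action in which all points are accepted. Link $(v,a_i)$ to $(\pi_{a_i}v,a_i^{-1})$ for all $v$ and $i$. Let $\theta_{w,0}(v):=0$ if $\pi_wv=v$, and on the other points let $\theta_{w,0}$ be a proper colouring of the cycles of $\pi_w$ by $1,2,3$. Put $\theta_{w,j}(\pi_{w_j}\cdots\pi_{w_1}v):=\theta_{w,0}(v)$. Both tile rules hold. For each $v$ and $w$, the $|w|+1$ wires $(\pi_{w_j}\cdots\pi_{w_1}v,w,j)$, $0\le j\le|w|$, form a component. The terms cancel in the sum of these wires, so the component is closed. Now \eqref{closed} gives (i).

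(ii) Put $\pi_{a_i}v:=v'$ whenever $(v,a_i)$ is linked to $(v',a_i^{-1})$, and extend these partial injections to permutations of $[n]$. Call the wires $(v,w,0)$ \emph{initial}. All terms in a closed component are coupled. Following the in-terms backwards shows that it contains an initial wire $(v,w,0)$. Following the out-terms, \eqref{step} shows that it also contains a chain of $|w|+1$ wires from there to $(\pi_wv,w,|w|)$, and that
\[
\theta_{w,|w|}(\pi_wv)=\theta_{w,0}(v).
\]
Call $(v,w)$ \emph{good} if $(v,w,0)$ is in a closed component, and is the only initial wire in it. Let $(v,w)$ be good. If $\theta_{w,0}(v)\ne0$, then $\pi_wv\ne v$ by the second tile rule. If $\theta_{w,0}(v)=0$, then by the same rule the component continues through $u_w$ to the initial wire $(\pi_wv,w,0)$, and so $\pi_wv=v$. By the first tile rule, $v$ is accepted whenever $(v,w)$ is good for all $w$. Thus at least $\lambda n$ pairs $(v,w)$ are not good.

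A closed component belonging to the word $w$ contributes at most $\kappa(|w|+1)$ to \eqref{closed}. Share this contribution equally among its initial wires. Each pair $(v,w)$ then receives at most $\kappa(|w|+1)$, and at most half of this if it is not good. This proves (ii).
\end{proof}

The rigidity theorem lets us pass from ideal distributions to arbitrary states.

\begin{Lemma}\label{lem:sound}
Let $\gamma:=\lambda\kappa_0/8$. One can compute a rational $\sigma_0>0$ with the following property. If the machine does not halt, then $\Delta_3\le n(R_0-\gamma)$ for all $n$, all tiles, and all states with $\sigma\le\sigma_0$.
\end{Lemma}
\begin{proof}
If $\delta_t<t^2/2-\eta(t)$, then \eqref{split} and \eqref{parameters} give $\Delta_3/n-R_0\le-1$. So assume that Theorem \ref{thm:rigidity}(ii) applies, and take $S,P_1,P_2$ and the pairs from there. Below, $o(1)$ may also depend on $r$ and $K$.

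Define the \emph{deficit} of a set of wires as $\log p$ times their number, minus their conditional entropy. Thus $\Xi$ is the mean deficit of all wires given $y_S$. The deficit does not decrease under further conditioning, or when wires are added. By \eqref{weak}, deleting a wire decreases it by at most $\log2$.

First delete the wires that involve a qudit in $P_1\cup P_2$. The joint distribution of $y_S$ and the remaining wires is not affected by measuring $x_{P_1}$ and $\xi_{P_2}$, so we may condition on these outcomes too. Then, for each value of the sets and the outcomes, delete all wires that involve a qudit outside the pairs. In total, the expected number of deleted wires is at most $K(c_0t+o(1))N$.

Fix the sets and the outcomes, and let $1-\ep$, with $\ep=o(1)$, be a lower bound on the overlaps of the pairs with their Bell states. Measure the pairs in the third basis one after the other. Given the previous results, the next pair still has expected overlap at least $1-\ep$. So the conditional distribution of its outcomes is, on average, within total variation distance $\sqrt\ep$ of the distribution in its Bell state. By successive maximal couplings, we can therefore couple $y$ on the pairs to a string $\tilde y$ distributed as in the product of the Bell states, so that they differ on each pair with probability at most $\sqrt\ep$.

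Complete $\tilde y$ by independent uniform values outside the pairs. By Lemma \ref{lem:type}, it has the ideal distribution of a linking. Generate the wires from $y$ and from $\tilde y$ with the same noises and the same $u_w$. Each remaining wire involves at most two pairs, so its two versions differ with probability at most $2\sqrt\ep$. By Fano's inequality, the two deficits of the remaining wires differ by $o(N)$. The deficit for $\tilde y$ is bounded by Lemma \ref{lem:wires}(ii). Altogether,
\[
\Xi/n\le\Gamma-\lambda\kappa_0/2+2rKc_0t\log2+o(1)\le\Gamma-\lambda\kappa_0/4+o(1).
\]
Together with Theorem \ref{thm:rigidity}(i) and \eqref{split}, this gives $\Delta_3/n-R_0\le-2\gamma+o(1)$. The $o(1)$ term is effective, and it does not depend on whether the machine halts. So we can compute a $\sigma_0$ that makes it at most $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
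Assume that the machine halts. Take the tiles and the linking of Lemma \ref{lem:wires}(i), and prepare each linked pair in the state $p^{-1/2}\sum_z\ket z\ket z$. Then $x_k=x_l$, $\xi_k=-\xi_l$ and $y_k=y_l$ on each pair, and different pairs are independent. Hence $\Delta_1=\Delta_2=nR_0$, $\delta_t=t^2/2$, and $\Xi\ge nK\log p-H(g)=n\Gamma$. By \eqref{split}, $\Delta_3\ge nR_0$, and \eqref{sandwich} gives $C(\bM)\ge R_0$.

Assume now that the machine does not halt. We always have $\Delta_3\le n(3r+K)\log p$. Compute an integer $\Lambda$ with $2\Lambda R_0\sigma_0\ge(3r+K)\log p+\gamma$. Using Lemma \ref{lem:sound} when $\sigma\le\sigma_0$, and the choice of $\Lambda$ when $\sigma>\sigma_0$, we get from \eqref{split} that
\begin{equation}\label{weighted}
\Lambda\Delta_1+\Lambda\Delta_2+\Delta_3\le n\big((2\Lambda+1)R_0-\gamma\big)
\end{equation}
for all tiles and states. By \eqref{sandwich}, $C(\bM)\le R_0-\gamma'$, where $\gamma':=\gamma/(2\Lambda+1)$.

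It remains to make the data rational. Mix each POVM with a small multiple of the uniform one, round all of its elements but one to rational self-adjoint matrices, and define the last element by normalization. By \eqref{continuity}, we can compute in this way rational POVMs $\bM'$ with $|C(\bM')-C(\bM)|\le\gamma'/8$. Compute also a rational $R'$ within $\gamma'/8$ of $R_0-\gamma'/2$. Then $C(\bM')\ge R'+\gamma'/4$ if the machine halts, and $C(\bM')\le R'$ otherwise. For an integer $j\ge4/\gamma'$, the triple $\bM'^{\otimes j}$ and the number $R:=jR'$ have the required properties, by \eqref{regularized}.
\end{proof}

\begin{cor}\label{cor:main}
Fix any $\ep>0$, and consider triples $\bM$ of rational POVMs of arbitrary finite dimension.

(i) No algorithm computes $C(\bM)$ within additive error $\ep$. The same holds for the capacity of the averaged channel $\big(\frac13\sum_iM_i^{\otimes n}\big)_{n\in\mathbb N}$.

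(ii) There is no computable function $n(\bM)$ such that $\max_{n\le n(\bM)}\frac1n\chi(\bM^{\otimes n})\ge C(\bM)-\ep$ for all $\bM$.
\end{cor}
\begin{proof}
Further tensor powers make the gap in Theorem \ref{thm:main} larger than $2\ep$, so an algorithm as in (i) would solve the halting problem. The error of a code for the averaged channel is between its compound error and one third of it, so the two capacities coincide. Part (ii) follows from (i), as $\chi$ is computable.
\end{proof}

\begin{cor}\label{cor:eur}
No algorithm computes, to a prescribed accuracy, the constant
\[
\lim_{n\to\infty}\frac1n\min_\rho\sum_{i=1}^3\lambda_iH\big(M_i^{\otimes n}(\rho)\big)
\]
from three rational POVMs and three positive integer weights $\lambda_i$.
\end{cor}
\begin{proof}
The limit exists by subadditivity. For the measurements constructed above, it suffices by concavity to consider definite tiles and pads. The output entropy is then $nH_i-\Delta_i$, where $H_i$ is the computable entropy of the reference distribution for one use. Take the weights $(\Lambda,\Lambda,1)$. The limit is at most $\sum_i\lambda_i(H_i-R_0)$ if the machine halts, and by \eqref{weighted} it is at least $\sum_i\lambda_i(H_i-R_0)+\gamma$ otherwise. The entropy estimate leading to \eqref{continuity} allows us to pass to rational POVMs.
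\end{proof}

\begin{rem}
By Theorem \ref{thm:two}, three is the smallest number of measurements for which Theorem \ref{thm:main} can hold. The same theorem shows that for three measurements the computable number $\chi(\bM)$ approximates $C(\bM)$ within a factor $3/2$, so uncomputability within an arbitrary multiplicative factor is false. We leave open the best factor that an algorithm can achieve, and whether there is a single rational triple whose capacity is a non-computable number.
\end{rem}

\end{document}
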